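\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\val}{\operatorname{val}(\mathcal{B})}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\up}{\overline{\mathcal{P}}}
\newcommand{\lo}{\underline{\mathcal{P}}}
\newcommand{\U}{\,\mathsf{U}\,}

\title{\LARGE \bf Uncomputability of Satisfiability Bounds in Time-varying Interval-valued Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\omega$-regular properties of Interval-valued Markov Chains (IMCs) whose transition matrix may vary with time but does not react to the path. This is the classical Markov set-chain interpretation. It lies between the fixed-matrix and the adversarial interpretations, in both of which satisfiability bounds are computable. We show that computability fails in between. Say that a property stores a bit if two histories of equal length can leave different, unresolved requirements after arbitrarily long common continuations. For every fixed $\omega$-regular property that stores a bit, no algorithm approximates both bounds with an error smaller than $1/8$. An example is ``eventually $a$ and eventually $b$''. We obtain a dichotomy for stutter-invariant Boolean combinations of $\omega$-regular safety properties and formulas built from ``eventually'' and ``always'': either both bounds always equal the adversarial ones and take polynomial time, or one of them is uncomputable. We also give a fixed temporal formula for which it is undecidable whether the upper bound is $0$ or $1$. These negative results need transitions that can be switched off. Without such transitions, both bounds are computable for all $\omega$-regular properties.
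\end{abstract}

\section{INTRODUCTION}

The probability that a finite \textit{Markov Chain} satisfies an \textit{$\omega$-regular property}, such as a formula of \textit{Linear Temporal Logic} (LTL), can be computed from its transition matrix \cite{BK}. In applications this matrix is often known only up to an interval for each entry. The resulting model is an \textit{Interval-valued Markov Chain} (IMC), and verification asks for the best lower and upper bounds on the probability of the property.

These bounds depend on how the intervals are resolved. In an \textit{Uncertain Markov Chain} (UMC), one matrix is used forever. In an \textit{Interval Markov Decision Process} (IMDP), an adversary picks each matrix after seeing the path so far. In a \textit{Markov set-chain}, the matrix is an arbitrary function of time alone \cite{Hartfiel,Skulj}. The third interpretation describes a system whose parameters drift for external reasons, and it has been used to abstract stochastic hybrid systems \cite{Abate}.

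Verification is decidable in the first two interpretations. UMCs are treated in \cite{BLW} through the theory of the reals. For IMDPs, following the complexity results of \cite{CSH}, Dutreix and Coogan \cite{DC} compute both bounds for every $\omega$-regular property. The main obstacle that they overcome comes from \textit{on/off transitions}, whose interval contains both zero and positive values. Controlled models are handled in \cite{KMW,Bahmani}. For reachability, all three interpretations give the same bounds \cite{CHK,Krak}. For other properties, the method of \cite{DC} encloses the bounds of the Markov set-chain. To our knowledge, it was not known whether these bounds themselves can be computed.

We show that they cannot, even for very simple properties. Our main result concerns every fixed $\omega$-regular property that \textit{stores a bit}, meaning that a distinction between two histories of equal length can stay relevant for arbitrarily long. For each such property, one of the two bounds cannot be approximated with an error smaller than $1/8$ (Theorem~\ref{th:bit}). The converse holds for stutter-invariant Boolean combinations of $\omega$-regular safety properties and LTL formulas over $\Diamond$ and $\square$. If such a property stores no bit, the method of \cite{DC} is exact (Theorem~\ref{th:dich}). Within this class, computing the pair of bounds therefore either takes polynomial time or is impossible. Outside the class, a fixed LTL formula makes it undecidable whether the upper bound is $0$ or $1$ (Theorem~\ref{th:01}). All bounds are computable in IMCs without on/off transitions (Theorem~\ref{th:comp}).

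The closest earlier results are the undecidability theorems for probabilistic automata \cite{CL,MHC,GO,Fij}, from which we reduce. There, one input letter determines all rows of the matrix at once. The rows of an IMC are chosen independently of each other, which is what usually makes optimization over matrix products easy \cite{BN}. Our key step is to recover the link between rows from the objective alone. We show that maximizing the \textit{difference of two reachability probabilities} forces all rows to follow a common letter (Theorem~\ref{th:diff}). Such differences are studied in \cite{Gerlach} for history-dependent and for memoryless deterministic strategies, where the problems are decidable. We borrow the repetition of an exponentially unlikely trial from \cite{Freivalds,CL}, the use of summable failure probabilities from \cite{BBG}, and the classical coupling of two independent copies of a chain.

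Section II fixes notation and Section III states the problem. Section IV contains the results and their proofs. Section V applies them to common specifications.

\section{PRELIMINARIES}

An \textit{IMC} is a tuple $\mathcal{I}=(Q,\check T,\hat T,\Pi,L)$, where $Q$ is a finite set of states, $\check T\le\hat T$ are $Q\times Q$ matrices with rational entries in $[0,1]$, $\Pi$ is a finite set of atomic propositions, and $L:Q\to\Sigma=2^\Pi$ is a labeling. A stochastic matrix $T$ is \textit{induced} by $\mathcal{I}$ if $\check T\le T\le\hat T$. We assume that one exists. A pair $(q,q')$ is an \textit{on/off transition} if $\check T(q,q')=0<\hat T(q,q')$. As in the product construction of \cite{DC}, a path $q_0q_1q_2\ldots$ generates the word $L(q_1)L(q_2)\ldots$.

An \textit{adversary} maps each finite path to the induced matrix that governs the next transition. A \textit{schedule} is a sequence $\tau=(T_0,T_1,\ldots)$ of induced matrices, with $T_k$ governing the transition at time $k$. We write $\Pb^\tau_q$ for the law of the path from $q$ under $\tau$.

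A \textit{property} is a set $\phi\subseteq\Sigma^\omega$. All properties in this paper are $\omega$-regular, that is, recognized by a \textit{Deterministic Rabin Automaton} (DRA). The \textit{residual} of $\phi$ after a finite word $x$ is
\[
\phi_x=\{\alpha\in\Sigma^\omega : x\alpha\in\phi\}.
\]
It is \textit{trivial} if it equals $\emptyset$ or $\Sigma^\omega$. There are finitely many residuals, and they are $\omega$-regular. Every nonempty $\omega$-regular set contains an ultimately periodic word, and a finite chain of states ending in a cycle can generate such a word.

We call $\phi$ a \textit{safety} property if every word outside $\phi$ has a prefix with empty residual. We call it \textit{stutter-invariant} if membership is unchanged when letters are replaced by finite nonempty blocks of copies of themselves. LTL formulas without the next operator $\bigcirc$ are stutter-invariant \cite{BK}. In examples, $n$ denotes the empty label and $a$ also denotes the label $\{a\}$.

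A \textit{probabilistic automaton} is a tuple $\mathcal{B}=(Z_0,\Lambda_0,M,z_{\rm in},F)$. Here $Z_0$ is a finite set of states, $\Lambda_0$ is a finite alphabet, $M(z,\sigma)$ is a rational distribution on $Z_0$ for each state $z$ and letter $\sigma$, $z_{\rm in}\in Z_0$, and $F\subseteq Z_0$. Let $A(v)$ be the probability of being in $F$ after reading $v\in\Lambda_0^*$ from $z_{\rm in}$, and let $\val=\sup_v A(v)$.

We use three published results.

\begin{fact}\label{f:pfa}
\cite{Fij}, see also \cite{GO}. No algorithm distinguishes probabilistic automata with $\val=1$ from those with $\val\le 1/2$.
\end{fact}

Running $j$ independent copies and requiring all of them to accept raises the value to the power $j$. Hence $1/2$ can be replaced by any fixed $\varepsilon\in(0,1)$.

\begin{fact}\label{f:adv}
\cite{DC,CHK}. For a fixed $\omega$-regular property, the infimum and supremum of its probability over all adversaries can be computed exactly in time polynomial in the size of the IMC.
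\end{fact}

\begin{fact}\label{f:muller}
\cite{CAH}. Consider a finite Markov Decision Process (MDP) and an objective that depends only on the set of states visited infinitely often. Some randomized memoryless strategy maximizes the probability of the objective from every state.
\end{fact}

\section{PROBLEM FORMULATION}

The \textit{lower} and \textit{upper bounds} of $\phi$ from a state $q$ of $\mathcal{I}$ are
\[
\lo_q(\phi)=\inf_\tau \Pb^\tau_q(\phi),\qquad
\up_q(\phi)=\sup_\tau \Pb^\tau_q(\phi),
\]
where $\tau$ ranges over schedules. Note that $\lo_q(\phi)=1-\up_q(\neg\phi)$. The quantities in Fact~\ref{f:adv} are called the \textit{adversarial bounds}.

The interpretations already differ for $\Diamond a\wedge\Diamond b$. Let a fair coin lead through a state labeled $a$ or a state labeled $b$ to a common unlabeled state. Give that state $[0,1]$ transitions to two absorbing states labeled $a$ and $b$. An adversary achieves probability $1$, and every schedule achieves $1/2$. If one branch is lengthened by a step, a schedule achieves $1$, while a fixed matrix still achieves $1/2$.

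\begin{definition}
A bound of a fixed property is \textit{$c$-approximable} if some algorithm, given any IMC and initial state, returns a rational number within $c$ of it. The bound is \textit{computable} if one algorithm does so for every rational $c>0$ supplied as input.
\end{definition}

\begin{definition}\label{d:bit}
A property $\phi$ \textit{stores a bit} if there are nonempty finite words $x,y,w$ such that
\begin{itemize}
\item $|x|=|y|$,
\item $\phi_x$ and $\phi_y$ are nontrivial and distinct,
\item $\phi_{xw}=\phi_x$ and $\phi_{yw}=\phi_y$.
\end{itemize}
We call $(x,y,w)$ a \textit{witness}.
\end{definition}

The condition $|x|=|y|$ means that a clock cannot tell the two histories apart. Whether $\phi$ stores a bit is decidable from a DRA. One computes the residuals by testing its states for language equivalence, and then searches the finite graph of pairs of residuals.

\textbf{Problem statement}: Determine for which $\omega$-regular properties the bounds $\lo_q(\phi)$ and $\up_q(\phi)$ are computable, and when they equal the adversarial bounds.

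\section{BOUNDING SATISFIABILITY UNDER SCHEDULES}

We first simulate a probabilistic automaton inside an unlabeled IMC. We then label this IMC according to an arbitrary property that stores a bit. The remaining subsections give the converse and examine the role of each assumption.

\subsection{Simulation of a Probabilistic Automaton}

Fix $\mathcal{B}$ and a rational $\varepsilon\in(0,1)$. Let $Z=Z_0\cup\{z_*\}$ and $\Lambda=\Lambda_0\cup\{\#,\bot\}$, with a new state $z_*$ and two new letters. Introduce two outcomes, $g$ (goal) and $f$ (failure). Extend $M$ by the deterministic moves
\begin{align*}
M(z_*,\sigma)&=z_* \quad (\sigma\in\Lambda_0), & M(z_*,\#)&=z_{\rm in},\\
M(z,\#)&=g \quad (z\in F), & M(z,\bot)&=f \quad (z\in Z),\\
M(z,\#)&=f \quad (z\in Z_0\setminus F).
\end{align*}
A pair $(z,\sigma)\in Z\times\Lambda$ is called a \textit{gate}. Put
\[
N=|Z|\,|\Lambda|,\qquad \eta=\varepsilon/(N+3).
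\]

The IMC $\mathcal{I}(\mathcal{B},\varepsilon)$ has as \textit{main states} the elements of $Z$, a \textit{reservoir} $r$, a \textit{monitor} $m$, and the absorbing states $g$ and $f$. It also has one state per gate. We say that a state \textit{selects} among some options if it has one new successor per option, each with interval $[0,1]$. All other intervals are single points. From $r$, $m$ or $Z$, a path reaches the next main state after exactly four transitions, which form a \textit{round}:
\begin{enumerate}
\item The monitor and each $z\in Z$ select a letter of $\Lambda$. The reservoir selects \textit{stay} or \textit{quit}.
\item A path that selected $\sigma$ at $z$ moves to the gate $(z,\sigma)$. A path that selected $\sigma$ at $m$ moves to a uniformly random gate among those whose letter is \textit{not} $\sigma$.
\item Each gate selects \textit{open} or \textit{closed}.
\item After a closed gate, the path moves to $m$. After an open gate $(z,\sigma)$, it moves to $r$ with probability $1-\eta$ and according to $M(z,\sigma)$ with probability $\eta$.
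\end{enumerate}
A path from $r$ spends steps 2 and 3 on separate delay states. In step 4 it moves to $f$ if it selected \textit{quit}. Otherwise it moves to $r$ with probability $1-\eta$ and to $z_*$ with probability $\eta$.

A gate does not record where it was entered from, so a schedule must treat all paths in it alike. To keep a path at the monitor, it must close all gates except those of one letter. Different states of $Z$ can then advance only by reading that same letter.

For $\sigma_0\sigma_1\ldots\in\Lambda^\omega$, the \textit{ideal chain} is the process on main states that starts at $r$, never quits, selects $\sigma_k$ whenever it is in $Z$ in round $k$, and always finds its gate open.

\begin{lemma}\label{l:ideal}
For every letter sequence, the ideal chain reaches $g$ with probability at most $\val$. For the sequence $(\#v)^\omega$ with $v\in\Lambda_0^*$, this probability is $A(v)$.
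\end{lemma}

\begin{proof}
An \textit{excursion} starts when the chain moves from $r$ to $z_*$, and ends when it enters $r$, $g$ or $f$. Its starting time determines the letters that it will read. It can end in $g$ only if these letters begin with $u\#v\#$ for some $u,v\in\Lambda_0^*$. In that case, with $\ell=|u|+|v|+2$, it ends in $g$ with probability $\eta^\ell A(v)$ and in $f$ with probability $\eta^\ell(1-A(v))$.

So, for each starting time, the probability of ending in $g$ is at most $\val$ times that of ending in $\{g,f\}$. At most one excursion ends in $\{g,f\}$. Summing over starting times proves the first claim.

For $(\#v)^\omega$, the ratio is $A(v)$ for every starting time. Moreover, from any state and time, the chain enters $\{g,f\}$ within $2|v|+4$ rounds with probability at least $(1-\eta)\eta^{2|v|+3}$. It therefore does so almost surely, and the second claim follows.
\end{proof}

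\begin{lemma}\label{l:complete}
For every $\delta>0$, some schedule $\tau$ satisfies
\[
\Pb^\tau_r(\Diamond g)\ge\val-\delta,\qquad \Pb^\tau_m(\Diamond f)=1 .
\]
\end{lemma}

\begin{proof}
Choose $v$ with $A(v)\ge\val-\delta/2$, and write $(\#v)^\omega=\sigma_0\sigma_1\ldots$. In each round $k<K$, let $r$ stay, let $m$ and all states of $Z$ select $\sigma_k$, and open exactly the gates with letter $\sigma_k$. The path from $m$ meets only closed gates and returns to $m$ after every round. The path from $r$ follows the ideal chain. By Lemma~\ref{l:ideal}, for large $K$ it reaches $g$ within $K$ rounds with probability at least $\val-\delta$.

From round $K$ on, let $r$ quit, let $m$ select $\#$, let the states of $Z$ select $\bot$, and open exactly the gates with letter $\bot$. Every path that is not yet in $g$ then reaches $f$ almost surely.
\end{proof}

The next lemma shows that no schedule does much better. Its error term does not grow with the number of rounds.

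\begin{lemma}\label{l:sound}
Every schedule $\tau$ satisfies
\[
\Pb^\tau_r(\Diamond g)-\Pb^\tau_m(\Diamond g)\le\val+\varepsilon .
\]
\end{lemma}

\begin{proof}
In round $k$, let $\lambda_k$ and $\lambda_{k,z}$ be the letter distributions that $\tau$ uses at $m$ and at $z\in Z$. Let $o_k(z,\sigma)$ be the probability that gate $(z,\sigma)$ selects \textit{open}. Draw independent letters $\sigma_k\sim\lambda_k$. Let $Y$ be a path from $m$ under $\tau$ that uses $\sigma_k$ as its selection if it is at $m$ in round $k$. Let $X$ be a path from $r$ under $\tau$, independent of $Y$ and of these letters. Write $X_k,Y_k$ for the main states at the start of round $k$, and $\Pr$ for the joint law.

Say that the paths \textit{meet} if $X_k=Y_k$ for some $k$. After the first meeting they have the same conditional law. Since $g$ is absorbing,
\begin{equation}\label{e:couple}
\Pb^\tau_r(\Diamond g)-\Pb^\tau_m(\Diamond g)\le
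\Pr(X\text{ reaches }g,\text{ no meeting}).
\end{equation}

\textit{Deviations.} Inductively, call round $k$ \textit{regular} if $X_k\notin\{g,f\}$ and no deviation has occurred earlier. A \textit{deviation} is one of the following events in a regular round $k$:
\begin{itemize}
\item[(a)] $X$ quits,
\item[(b)] $X$ finds its gate closed,
\item[(c)] $X$ passes an open gate whose letter is not $\sigma_k$,
\item[(d)] $Y$ passes an open gate.
\end{itemize}
In a regular round, $Y_k=m$ and $X_k\in\{r\}\cup Z$. Let $\rho_k$ be the probability that round $k$ is regular. Given any history that makes it regular, (d) has probability
\[
h_k=\frac{1}{|Z|(|\Lambda|-1)}\sum_{\sigma}\lambda_k(\sigma)
\sum_{z\in Z}\ \sum_{\sigma'\ne\sigma}o_k(z,\sigma').
\]
At most one round contains a deviation, so
\begin{equation}\label{e:budget}
\sum_k\rho_k h_k\le 1 .
\end{equation}

We also claim that
\begin{equation}\label{e:small}
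\Pr(\text{round }k\text{ is regular},\ X_k\in Z)\le\eta\rho_k .
\end{equation}
This is clear for $k=0$. For $k\ge1$, let $e$ be the probability that round $k-1$ is regular and contains no deviation. This event is determined before step 4 of that round. Hence round $k$ is regular with $X_k=r$ with probability $(1-\eta)e$, and regular with $X_k\in Z$ with probability at most $\eta e$. These two probabilities sum to $\rho_k$, which gives \eqref{e:small}.

\textit{Exceptional events.} Let $E_1$ be the event that deviation (c) occurs. Given that round $k$ is regular and $X_k=z\in Z$, it occurs in that round with probability
\[
\sum_\sigma\lambda_k(\sigma)\sum_{\sigma'\ne\sigma}
\lambda_{k,z}(\sigma')\,o_k(z,\sigma')\le N h_k .
\]
By \eqref{e:budget} and \eqref{e:small}, $\Pr(E_1)\le N\eta$.

Let $E_2$ be the event that deviation (d) occurs in a round with $X_k\in Z$. The same two inequalities give $\Pr(E_2)\le\eta$.

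Let $E_3$ be the event that deviation (d) occurs in a round in which $X$ is at $r$ and stays, and that $(X_{k+1},Y_{k+1})\ne(r,r)$. In step 4 of such a round each path moves to $r$ with probability $1-\eta$. By \eqref{e:budget}, $\Pr(E_3)\le2\eta$.

Suppose now that round $k$ contains a deviation and that none of $E_1,E_2,E_3$ occurs. If (a) occurs, then $X$ never reaches $g$. If (d) occurs without (a), then $X_{k+1}=Y_{k+1}=r$. In the remaining case only (b) occurs, and $X_{k+1}=Y_{k+1}=m$. Therefore the right side of \eqref{e:couple} is at most
\[
(N+3)\eta+\Pr(X\text{ reaches }g,\text{ no deviation}).
\]

\textit{Paths without deviation.} Condition on the whole sequence $(\sigma_k)$, which is independent of $X$. On the last event, until it reaches $g$, the path $X$ never quits, always selects $\sigma_k$, and always finds its gate open. The probability of doing so along a given finite sequence of main states equals the probability of that sequence in the ideal chain, multiplied by selection probabilities, which are at most $1$. By Lemma~\ref{l:ideal}, the total is at most $\val$. Since $(N+3)\eta=\varepsilon$, the lemma follows.
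\end{proof}

\begin{theorem}\label{th:diff}
For an IMC with states $r,m,g$, let
\[
D=\sup_\tau\big(\Pb^\tau_r(\Diamond g)-\Pb^\tau_m(\Diamond g)\big).
\]
For every fixed $c\in(0,1)$, no algorithm distinguishes $D=1$ from $D\le c$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{l:complete} and~\ref{l:sound}, $\val\le D\le\val+\varepsilon$ in $\mathcal{I}(\mathcal{B},\varepsilon)$. Take $\varepsilon\le c/2$ and apply Fact~\ref{f:pfa} with threshold $\varepsilon$.
\end{proof}

\subsection{Properties that Store a Bit}

A stored bit lets one property reward reaching $g$ from $r$ and penalize reaching it from $m$.

\begin{theorem}\label{th:bit}
Let $\phi$ be an $\omega$-regular property that stores a bit, with witness $(x,y,w)$, and let $c<1/8$.
\begin{enumerate}
\item If $xw^\omega\notin\phi$ or $yw^\omega\notin\phi$, the upper bound of $\phi$ is not $c$-approximable.
\item If $xw^\omega\in\phi$ or $yw^\omega\in\phi$, the lower bound of $\phi$ is not $c$-approximable.
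\end{enumerate}
In particular, at least one bound is not $c$-approximable. If neither of $\phi_x,\phi_y$ contains the other, these statements hold for all $c<1/4$.
\end{theorem}

\begin{proof}
The same triple is a witness for $\neg\phi$, so it suffices to prove the first statement. After exchanging $x$ and $y$ if necessary,
\[
w^\omega\notin\phi_x,\qquad \phi_y\setminus\phi_x\ne\emptyset .
\]
Indeed, if one residual contains $w^\omega$, we call it $\phi_y$. If neither does, we use that they are distinct.

Choose ultimately periodic words $\beta\in\phi_y\setminus\phi_x$, $\gamma_1\in\phi_x$ and $\gamma_2\notin\phi_y$. The last two exist because the residuals are nontrivial. If the residuals are incomparable, take $\gamma_1=\gamma_2\in\phi_x\setminus\phi_y$. Let $\gamma$ be $\gamma_1$ or $\gamma_2$ according to a fair coin, and put
\[
p=\Pr(\gamma\in\phi_x),\quad p'=\Pr(\gamma\notin\phi_y),\quad
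\kappa=\frac{pp'}{p+p'} .
\]
Then $p,p'\ge1/2$, so $\kappa\ge1/4$. In the incomparable case $\kappa=1/2$. All these data depend only on $\phi$.

Given $\mathcal{B}$, modify $\mathcal{I}(\mathcal{B},\varepsilon)$ as follows.
\begin{itemize}
\item Replace each state other than $g,f$ by a chain of $|w|$ states that generates $w$. The chain is entered at its first state, and its last state carries the original intervals.
\item Replace $f$ by a chain that generates $\beta$. Replace $g$ by two chains that generate $\gamma_1$ and $\gamma_2$, and split each transition into $g$ equally between them. These transitions have exact probabilities.
\item Add an initial state $q_0$. With probability $\kappa/p$ it leads to a chain that generates $x$ and enters $r$. With the remaining probability $\kappa/p'$ it leads to a chain that generates $y$ and enters $m$.
\end{itemize}
Since $|x|=|y|$, the two branches take their $k$-th transition of $\mathcal{I}(\mathcal{B},\varepsilon)$ at the same time. Thus a schedule of the new IMC acts on both branches as one schedule $\tau$ of $\mathcal{I}(\mathcal{B},\varepsilon)$, and every $\tau$ arises in this way.

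Reading $w$ preserves both residuals. As $\phi_x$ contains neither $\beta$ nor $w^\omega$, the first branch satisfies $\phi$ with probability $p\,\Pb^\tau_r(\Diamond g)$. The second does so with probability at most $1-p'\,\Pb^\tau_m(\Diamond g)$, and with probability $1$ if $\Pb^\tau_m(\Diamond f)=1$. Lemmas~\ref{l:complete} and~\ref{l:sound} give
\[
\kappa\val\ \le\ \up_{q_0}(\phi)-\frac{\kappa}{p'}\ \le\ \kappa(\val+\varepsilon).
\]
Choose $\varepsilon$ with $\kappa(1-2\varepsilon)>2c$. A $c$-approximation would then distinguish $\val=1$ from $\val\le\varepsilon$, contrary to Fact~\ref{f:pfa}.
\end{proof}

\begin{remark}
Each state of these IMCs has either an exact row or a free choice among its successors. They are thus finite MDPs, and Theorem~\ref{th:bit} also applies to optimization over Markov policies, which see the current state and the time. The theorem also survives a restriction to intervals of width at most $1/\ell$, for any fixed integer $\ell\ge1$. It suffices to replace the target of each $[0,1]$ transition by $\ell$ copies, each with interval $[0,1/\ell]$.
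\end{remark}

\subsection{A Dichotomy}

Let $\mathcal{C}$ be the class of Boolean combinations of $\omega$-regular safety properties and of LTL formulas whose only temporal operators are $\Diamond$ and $\square$. We call the latter $(\Diamond,\square)$-formulas. A finite word is \textit{undecided} for $\phi$ if its residual is nontrivial. An infinite word is undecided if all its prefixes are.

\begin{lemma}\label{l:nobit}
Let $\phi\in\mathcal{C}$ be stutter-invariant and store no bit.
\begin{enumerate}
\item All undecided finite words that end in the same letter $a$ have the same residual, denoted by $R_a$.
\item Whether an undecided infinite word belongs to $\phi$ depends only on the set of letters that occur in it infinitely often.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x$ ends in $a$, then $\phi_{xa}=\phi_x$ by stutter-invariance. Two undecided words $x,y$ ending in $a$ can therefore be padded to equal length without changing their residuals. If these differed, $(x,y,a)$ would be a witness. This proves the first claim.

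Call a pair of letters $ab$ \textit{live} if $R_a$ is defined and its residual after $b$ is nontrivial. That residual is then $R_b$. Extending a nonempty undecided word along live pairs keeps it undecided.

Let $\alpha,\beta$ be undecided infinite words with the same set $\Gamma$ of letters occurring infinitely often. The tail of $\alpha$ shows that the live pairs within $\Gamma$ form a strongly connected graph. Fix an expression of $\phi$ as a Boolean combination. Among the undecided finite words ending in a letter of $\Gamma$, choose $x$ so that as many as possible of the safety properties in this expression have empty residual after $x$.

Extend $x$ along live pairs within $\Gamma$ to two undecided words $\alpha'$ and $\beta'$ that end in suffixes of $\alpha$ and $\beta$, respectively. By the choice of $x$, no further safety residual becomes empty along either word. So $\alpha'$ and $\beta'$ satisfy the same safety properties of the expression.

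They also satisfy the same $(\Diamond,\square)$-formulas. Both consist of $x$ followed by a word over $\Gamma$ in which every letter of $\Gamma$ recurs. By induction on the formula, its truth at a position after $x$ is a function of the letter at that position, the same function for both words, and its truth at each position of $x$ is the same in both words. Hence $\alpha'\in\phi$ if and only if $\beta'\in\phi$.

Finally, $\alpha$ and $\alpha'$ are undecided and share a suffix $a\gamma$, so each belongs to $\phi$ exactly when $\gamma\in R_a$. The same holds for $\beta$ and $\beta'$.
\end{proof}

\begin{theorem}\label{th:dich}
Let $\phi\in\mathcal{C}$ be a fixed stutter-invariant property.
\begin{enumerate}
\item If $\phi$ stores no bit, then in every IMC its lower and upper bounds equal the adversarial bounds. They are attained, and they can be computed exactly in polynomial time.
\item If $\phi$ stores a bit, then one of its bounds is not $c$-approximable for any $c<1/8$.
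\end{enumerate}
\end{theorem}

\begin{proof}
The second statement is Theorem~\ref{th:bit}. For the first, build a finite MDP on the states $q$ for which $R_{L(q)}$ is defined, together with a winning sink and a losing sink. The actions at $q$ are the vertices of the polytope of admissible rows at $q$. Randomized strategies then correspond to adversaries, and memoryless ones to induced matrices. Redirect each transition $q\to q'$ whose pair of labels is not live to the winning or the losing sink, according to whether the resulting residual is $\Sigma^\omega$ or $\emptyset$.

By Lemma~\ref{l:nobit}, whether the word generated from $q$ lies in $R_{L(q)}$ depends only on the set of states of this MDP that are visited infinitely often. Fact~\ref{f:muller} gives one induced matrix $T$ that maximizes this probability over all adversaries, from every $q$.

After the first transition from the initial state, the residual of $\phi$ is either trivial or $R_{L(q_1)}$. Choose $T_0$ to maximize the expected optimal value after that transition. Then $(T_0,T,T,\ldots)$ attains the adversarial upper bound. The hypotheses also hold for $\neg\phi$, which settles the lower bound. Fact~\ref{f:adv} gives the running time.
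\end{proof}

\subsection{Properties Outside the Dichotomy}

Neither hypothesis of Theorem~\ref{th:dich} can be dropped. We first give a stutter-invariant formula that stores no bit, and for which even the qualitative problem is undecidable. With $n=\neg a\wedge\neg b$, let
\[
\psi=\square\Diamond a\ \wedge\bigwedge_{d\in\{a,b\}}
\Diamond\square\,\neg\big(d\wedge (d\U(n\wedge (n\U d)))\big).
\]
On words over the letters $a,b,n$, it says that $a$ occurs infinitely often and that factors $an^ja$ and $bn^jb$ with $j\ge1$ occur only finitely often. All its residuals equal $\psi$.

\begin{theorem}\label{th:01}
No algorithm, given an IMC and a state $q$, distinguishes $\up_q(\psi)=1$ from $\up_q(\psi)=0$.
\end{theorem}

\begin{proof}
Label all states of $\mathcal{I}(\mathcal{B},1/4)$ by $n$. Add a state $q$ with $[0,1]$ transitions to itself and to a launch state, both labeled $n$. From the launch state, a fair coin either generates $an$ and enters $r$, or generates $ab$ and enters $m$. Remove the loops at $g$ and $f$. After $g$, generate $b$ and return to $q$. After $f$, generate $ab$ and return to $q$.

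A \textit{trial} runs from a launch to the next visit to $q$. It is \textit{good} if it enters at $r$ and leaves through $g$, or enters at $m$ and leaves through $f$. Apart from $n$, a good trial generates $ab$ or $abab$. Any other completed trial contains a factor $an^ja$ or $bn^jb$ with $j\ge1$. Hence $\psi$ holds exactly when there are infinitely many trials and all but finitely many are good.

Suppose that $\val\le1/2$. Lemma~\ref{l:sound} applies to every shift of a schedule. Given any history up to a launch, the trial is therefore good with probability at most $(1+\val+1/4)/2\le7/8$. So $\psi$ has probability $0$ under every schedule.

Suppose that $\val=1$, and let $\delta>0$. For each $j\ge1$, Lemma~\ref{l:complete} gives a schedule and a finite deadline by which a trial is good and complete with probability at least $1-2^{-j}\delta$. Concatenate these finite schedules, holding the path at $q$ until each deadline and then launching the next trial. All trials are good with probability at least $1-\delta$. Thus $\up_q(\psi)=1$, and Fact~\ref{f:pfa} applies.
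\end{proof}

\begin{remark}
Stutter-invariance is needed as well. The formula $\square(a\leftrightarrow\bigcirc\bigcirc b)\wedge\square\Diamond a$ lies in $\mathcal{C}$. It stores no bit, because its nontrivial residuals are determined by the last two letters read.

In $\mathcal{I}(\mathcal{B},\varepsilon)$, label the successors of $m$ by $a$, the \textit{closed} successors of gates by $b$, and all other states by $n$. Continue $g$ by a cycle generating $(anbn)^\omega$, and enter $r$ or $m$ by a fair coin. The path from $r$ can satisfy the formula only if it reaches $g$, and the path from $m$ only if it does not. By Lemma~\ref{l:sound}, the upper bound is at most $(1+\val+\varepsilon)/2$. The schedules of Lemma~\ref{l:complete} with $K=\infty$ show that it is at least $(1+\val)/2$. It is therefore not $c$-approximable for $c<1/4$.
\end{remark}

\subsection{Computable Bounds}

We finally show that on/off transitions are necessary for the negative results, and that Theorem~\ref{th:bit} cannot always be extended to both bounds. The second statement below is close to known results on MDPs without observations \cite{CSZ}. We include a direct proof.

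\begin{theorem}\label{th:comp}
\begin{enumerate}
\item On IMCs without on/off transitions, both bounds of every $\omega$-regular property are computable.
\item On arbitrary IMCs, the upper bound of every $\omega$-regular safety property is computable.
\end{enumerate}
\end{theorem}

\begin{proof}
Call the finitely many vertices of the polytope of induced matrices \textit{vertex matrices}. Replacing each $T_k$ by an independent random vertex matrix with mean $T_k$ leaves the law of the path unchanged. So it suffices to consider schedules of vertex matrices. Over a finite horizon, these can be enumerated.

1) Let $p$ be the least positive entry of $\check T$. The product of the IMC with a DRA for $\phi$ has the same graph under all induced matrices. Let $s$ be its number of vertices. Under every schedule, the path enters a bottom strongly connected component within $js$ steps with probability at least $1-(1-p^s)^j$. It then almost surely visits all vertices of that component infinitely often. The probability of $\phi$ is thus within $(1-p^s)^j$ of the probability of being in an accepting bottom component at time $js$. The extrema of the latter are found by enumeration.

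2) Assume $\phi\ne\emptyset$, and track the pair formed by the current state and the current residual. Discard the probability mass whose residual becomes empty. Let $\mu_k$ be the vector of surviving mass at time $k$, and $|\mu_k|$ its total. The maxima of $|\mu_k|$ over schedules are computable and nonincreasing. By compactness, one schedule $\tau$ keeps $|\mu_k|$ at or above their limit for all $k$. That limit is therefore the upper bound $V$, and $\tau$ is optimal.

Call a set $C$ of pairs \textit{safe} if one schedule loses no mass from any pair of $C$. The safe sets form the greatest family of sets each of which is sent by some vertex matrix, without loss, into a set of the family. They are thus computable. For every finite schedule of length $k$ and every safe $C$, we have $\mu_k(C)\le V$.

These numbers come arbitrarily close to $V$. Along $\tau$, take a subsequence of times at which $\mu_k$ converges to some $\mu$ and the shifted schedules converge. Then $|\mu|=V$. The mass lost after time $k$ tends to $0$, so the limit schedule loses no mass from $\mu$. Hence the support $C$ of $\mu$ is safe, and $\mu_k(C)\to V$ along the subsequence. Enumerating the estimates from above and from below until they are close enough approximates $V$ to any precision.
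\end{proof}

\section{CASE STUDY}

Consider an agent moving among regions marked by propositions $a$, $b$ and $c$, with transition probabilities that drift within known intervals. Table~\ref{t:spec} classifies common tasks. ``Exact'' means that the bound always equals the adversarial one. ``Yes'' means that it is computable, and ``no'' that it cannot be approximated with an error smaller than $1/8$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Property & Witness & Lower & Upper\\
\hline
$\Diamond a$, \ $\square a$, \ $a\U b$ & none & exact & exact\\
$\square\Diamond a\wedge\Diamond\square\neg b$ & none & exact & exact\\
$\square\Diamond b\rightarrow\square\Diamond a$ & none & exact & exact\\
$\square\Diamond a\wedge\square\Diamond b\wedge\square\neg c$ & none & exact & exact\\
\hline
$\Diamond a\wedge\Diamond b$ & $(a,b,n)$ & yes & no\\
$\Diamond(a\wedge\Diamond b)$ & $(a,n,n)$ & yes & no\\
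$\square(a\rightarrow\square\neg b)$ & $(a,n,n)$ & no & yes\\
$\Diamond a\wedge\square\neg c$ & $(a,n,n)$ & no & no\\
$\square(a\rightarrow\Diamond b)$ & $(a,n,n)$ & no & no\\
\hline
\end{tabular}
\caption{Computability of the bounds under schedules.}
\label{t:spec}
\end{table}

Each property in the first four rows has only one nontrivial residual, so Theorem~\ref{th:dich} applies. The second and third rows are the two tasks described in the case study of \cite{DC}. For these tasks, nothing is lost by treating drift as an adversary. The remaining rows follow from Theorems~\ref{th:bit} and~\ref{th:comp}. In particular, visiting two regions infinitely often has polynomial-time bounds, while visiting each of them once has an uncomputable upper bound.

The constant $1/4$ in Theorem~\ref{th:bit} is optimal. Consider
\[
\chi=(a\wedge\Diamond b)\vee(\neg a\wedge\Diamond c),
\]
where the first label assigns the agent one of two targets. The witness $(a,n,n)$ has the incomparable residuals $\Diamond b$ and $\Diamond c$, and neither contains $n^\omega$. So no algorithm approximates the upper bound of $\chi$ with an error smaller than $1/4$.

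On the other hand, let $W$ be its adversarial upper bound. One of the two disjuncts has adversarial upper bound at least $W/2$. A schedule attains that value by optimizing the first step and then using a matrix that is optimal for reaching the corresponding target. Hence $W/2\le\up_q(\chi)\le W$, and $3W/4$ is a $1/4$-approximation that takes polynomial time.

\section{CONCLUSIONS}

When the matrix of an IMC varies with time alone, every $\omega$-regular property that stores a bit has a bound that no algorithm approximates with an error smaller than $1/8$. For stutter-invariant properties in $\mathcal{C}$ this is the only obstruction, so the pair of bounds is computable precisely when the adversarial method already returns it. We have not classified the properties that store no bit and lie outside this class, and Section IV-D shows that some of them also have uncomputable bounds. The complexity of the computable cases in Theorem~\ref{th:comp} is also left open.

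\end{document}
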